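\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\clip}{\operatorname{clip}}

\title{A Short Proof of Fast Last-Iterate Convergence\\
in Zero-Sum Markov Games with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit last-iterate convergence of independent learners in zero-sum
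discounted Markov games with bandit feedback.
\citet{zhang2026} proved that, under a uniform hitting time assumption,
Adaptive Regularized TD Learning (ARTD) has duality gap $\tO(t^{-1/4})$ at
all rounds with high probability.
We give a short, self-contained proof of this theorem for the same
algorithm, with the same dependence on every parameter.
The main idea is to compare the played policies with a reference that takes
implicit steps.
The relative step of this reference is exactly its equilibrium residual, so
one identity controls its movement, its accuracy, and its feasibility.
We also compare the temporal difference average directly with the Bellman
target, which makes it unnecessary to bound the movement of the played
policies.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A two-player zero-sum Markov game is a sequence of matrix games in which the
current actions also influence which game comes next
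\citep{shapley1953,littman1994}.
We consider players who know neither the rewards nor the transitions.
They learn on one trajectory, and each sees only the states, its own actions,
and its own payoffs.
A \emph{last-iterate} guarantee bounds the duality gap of the policies in
use at each round, with no averaging over the past.

Assuming a uniform bound $L$ on expected hitting times, \citet{cai2023}
proved such a guarantee with rate $\tO(t^{-1/(9+\nu)})$ for every fixed
$\nu>0$.
For matrix games, \citet{fiegel2026optimal} reached $\tO(t^{-1/4})$ with the
log barrier.
\citet{zhang2026} then obtained this exponent in Markov games with an
algorithm called Adaptive Regularized TD Learning (ARTD).

Both $t^{-1/4}$ analyses follow a dual residual along explicit mirror steps.
The residual involves a norm and a projection that move with the iterate,
so both analyses expand the mirror step and estimate the remainders.
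\citet{fiegel2026optimal} end by asking whether their own theorem has a
simpler proof.
Zhang's proof, the only one we know for Markov games, must also bound how
far a policy moves under a changing exploration floor.
This suggests a question:
\begin{quote}
\emph{Can the guarantee of ARTD be proved in full without expanding the
mirror step and without bounding the movement of the played policies?}
\end{quote}

\paragraph{Our results.}
We show that it can.
With probability at least $1-\delta$, two players running ARTD satisfy
\[
\Gap(x_t,y_t)=\tO\!\left(
\frac{(A+B)(L+1)^{1/4}}{(1-\gamma)^{9/4}(t+1)^{1/4}}\right)
\qquad\text{for all }t\ge0,
\]
where $A,B$ count the actions and $\gamma$ is the discount
(Theorem~\ref{thm:main}).
This is Theorem~1 of \citet{zhang2026}; our contribution is the proof.
We change neither the algorithm nor the assumption, and any value
$c\le10^{-3}$ of the algorithm's constant is allowed.
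A short supplement recovers the sharper bound in Zhang's appendix
(Proposition~\ref{prop:sharp}).
Apart from textbook facts, everything is proved here.
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\caption{Two proofs of the same theorem. Lemma numbers in the middle column
refer to \protect\citet{zhang2026}.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.18\linewidth}p{0.41\linewidth}p{0.34\linewidth}@{}}
\toprule
Step & \citet{zhang2026} & This paper\\
\midrule
Reference policy
& Explicit step, expanded with remainder bounds under moving projections
(Lemma~5)
& Implicit step and one exact identity (Lemma~\ref{lem:reference})\\
Movement of the played policies
& Case analysis of multipliers under a moving floor (Lemma~3)
& Not needed\\
Concentration
& General contraction lemma, predictable envelopes, and estimates on partial
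intervals (Lemmas~6, 7)
& Two direct moment recursions
(Lemmas~\ref{lem:policy}, \ref{lem:target})\\
Counting
& Span bound, warm phase, and three ranges of dyadic bands (Lemma~10)
& One integral, \eqref{eq:count}; span bound only for
Proposition~\ref{prop:sharp}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical ideas.}
Like Zhang, we compare the policy pair at each state with a reference pair
driven by exact payoffs.
Our reference $u$ evaluates those payoffs at the end of its step.
Write the step coordinatewise as $u=u^-(\one+v\omega)$, where $v$ is a step
size.
If $J$ is the skew-symmetric operator of the local game and $\tau$ is the
temperature, the step is characterized by
\[
Ju=\tau\,\frac{\one-\omega}{u}+\text{a constant for each player}.
\]
For $\omega=0$ this is the equation of the regularized equilibrium.
Thus $\omega$ is both the relative step and the equilibrium residual.
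Subtracting two consecutive equations and pairing with the step cancels the
game operator and gives $\|\omega\|_2\le1/2$ by induction.
Every property of the reference that we need follows from this bound.

The second idea concerns the temporal difference (TD) average.
Zhang compares it with the mean payoff of the current policies, which
changes at every visit.
We compare it with the value of the local game.
That value changes only with the slow value estimate, and it differs from
the mean payoff by at most the local duality gap, which is already under
control.
The exploration floor then enters only through the feasibility of the
reference and a bound on the importance weights.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $\Delta(\mathcal E)$ for the probability simplex on a finite set
$\mathcal E$, $\one$ for the all-ones vector, and $\spn(w)=\max w-\min w$.
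Products and quotients of vectors are coordinatewise.

\paragraph{Discounted zero-sum Markov games.}
The game has finite sets $\mathcal S,\mathcal A,\mathcal B$ of states and
actions, of sizes $S,A,B$.
It has a discount $\gamma\in[0,1)$, mean rewards $r(s,a,b)\in[0,1]$, and
transition laws $P(\cdot\mid s,a,b)$.
Stationary policies $x=(x_s)\in\Delta(\mathcal A)^{\mathcal S}$ and
$y=(y_s)\in\Delta(\mathcal B)^{\mathcal S}$ have value
\[
V^{x,y}(s)=\E_{x,y}\Bigl[\sum_{j\ge0}\gamma^jr(s_j,a_j,b_j)
\Bigm| s_0=s\Bigr].
\]
The first player wants this to be large and the second wants it small.
We abbreviate
\[
K=A+B,\qquad \Gamma=\frac1{1-\gamma}+\sqrt K .
\]

\paragraph{Trajectory feedback.}
In round $t\ge0$ the players hold stationary policies $x_t,y_t$ and draw
$a_t,b_t$ independently from their distributions at the current state $s_t$.
Let $\mathcal F_t$ be the history just before these draws.
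Given $\mathcal F_t,a_t,b_t$, the reward $r_t\in[0,1]$ has mean
$r(s_t,a_t,b_t)$ and the state $s_{t+1}$ has law $P(\cdot\mid s_t,a_t,b_t)$.
Both players learn $r_t$ and $s_{t+1}$, but neither sees the other's action.

\paragraph{State visitation.}
We use the assumption of \citet{cai2023} and \citet{zhang2026}.

\begin{assumption}[Uniform hitting time]
\label{ass:hitting}
For some finite $L\ge0$, the time $T_{s'}=\inf\{j\ge0:s_j=s'\}$ satisfies
$\E_{x,y}[T_{s'}\mid s_0=s]\le L$ for all states $s,s'$ and all stationary
$x,y$.
\end{assumption}

\paragraph{Last-iterate convergence.}
The quantity to be bounded at each round is the duality gap
\[
\Gap(x,y)=\max_{s}\Bigl\{\max_{x'}V^{x',y}(s)-\min_{y'}V^{x,y'}(s)\Bigr\},
\]
where $x',y'$ range over stationary policies.
It never exceeds $1/(1-\gamma)$.

\section{The Algorithm}
\label{sec:algorithm}

Everything in this section is due to \citet{zhang2026}.

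\paragraph{Local games.}
A vector $w\in[0,1]^{\mathcal S}$ defines at each state the matrix game
\[
M_s(w)_{ab}=(1-\gamma)r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)w(s').
\]
Let $(\T w)(s)$ be its minimax value.
Replacing $w$ by $w'$ moves each entry by at most $\gamma\|w-w'\|_\infty$,
so $\T$ is a $\gamma$-contraction.
A pair $p=(x_s,y_s)$ in $\mathcal P=\Delta(\mathcal A)\times\Delta(\mathcal B)$
has local gap
\[
G_s(p;w)=\max_a\bigl(M_s(w)y_s\bigr)_a-\min_b\bigl(x_s^\top M_s(w)\bigr)_b .
\]
Both $(\T w)(s)$ and $x_s^\top M_s(w)y_s$ lie between this minimum and this
maximum.
The local gaps and the Bellman residual $\|\T w-w\|_\infty$ together bound
the duality gap (Lemma~\ref{lem:certificate}).

\paragraph{Updates.}
ARTD keeps a policy, a fast TD average $z$, a slow value estimate $w$, and a
temperature $\tau$.
It groups rounds into \emph{covers}.
A cover is complete as soon as a round of it has been played at every state,
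and $w,\tau$ change only between covers.
The policy step uses the log barrier and its Bregman divergence,
\[
\Psi(u)=-\sum_i\log u_i,\qquad
D(u,p)=\sum_if(u_i/p_i),\qquad f(a)=a-1-\log a .
\]
The two players compute the same $z,w,\tau$, since these depend only on the
states and rewards.

\medskip
\noindent\begin{minipage}{\textwidth}
\small
\hrule\smallskip
\textbf{Algorithm 1. ARTD \citep{zhang2026}, for either player, with
constant $c>0$}
\smallskip\hrule\smallskip
Start with a uniform distribution $\pi_s$ on the player's actions at each
state, $z=w=\frac12\one$, and $\tau=512(1-\gamma)$.
In each cover, do the following.
\begin{enumerate}
\item Compute
\begin{gather*}
q=1-\gamma+\gamma\spn(w)+\tau,\qquad \theta=\tau/q,\qquad
\varepsilon=\min\{1,K\theta\},\\
h=c\varepsilon/K,\qquad \kappa=c\varepsilon^2,\qquad
\alpha=c\theta\kappa,\qquad \beta=c\theta\alpha .
\end{gather*}
\item In each round $t$ of the cover, with $s=s_t$, play $i_t\sim\pi_s$ and
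form
\[
Y_t=(1-\gamma)r_t+\gamma w(s_{t+1}),\qquad
\widehat g_i=\mp\frac{Y_t-w(s)}{q}\cdot\frac{\one\{i=i_t\}}{\pi_{s,i}},
\]
where the first player takes the minus sign.
Minimizing over distributions $u$ with all $u_i\ge h$, update
\[
\pi_s\leftarrow\arg\min_{u}
\bigl\{\alpha\langle\widehat g,u\rangle+\alpha\theta\Psi(u)+D(u,\pi_s)\bigr\},
\qquad z(s)\leftarrow(1-\kappa)z(s)+\kappa Y_t .
\]
\item When the cover is complete, replace $(w,\tau)$ by
\[
w^+=w+\beta\clip(z-w,-\tau,\tau),\qquad
\tau^+=\tau\Bigl(1-\frac{\beta\tau}{2\Gamma\max\{\tau,\|z-w\|_\infty\}}\Bigr),
\]
where $\clip$ projects each coordinate onto the given interval.
\end{enumerate}
\hrule
\end{minipage}

\section{Theoretical Guarantees}
\label{sec:theory}

We state the main theorem with its logarithmic factor written out, and then
its refinement.
Put
\[
\Lambda_t=\log\frac{4S(t+2)^4}{\delta}.
\]
Throughout, $C$ is a constant that depends only on $c$.

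\begin{theorem}[Last-iterate convergence; \citealp{zhang2026}]
\label{thm:main}
Let Assumption~\ref{ass:hitting} hold, let both players run ARTD with
$0<c\le10^{-3}$, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, all rounds $t\ge0$ satisfy
\begin{equation}
\label{eq:main}
\Gap(x_t,y_t)\le
\frac{C\Lambda_t^{7/8}}{(1-\gamma)^2}
\left(\frac{K^3\Gamma(L+1)}{t+1}\right)^{1/4}.
\end{equation}
In particular, since $\Gamma\le2K/(1-\gamma)$,
\[
\Gap(x_t,y_t)\le
\frac{C(A+B)(L+1)^{1/4}\Lambda_t^{7/8}}{(1-\gamma)^{9/4}(t+1)^{1/4}} .
\]
\end{theorem}

When $L+1$ is below the effective horizon $1/(1-\gamma)$, the bound
improves.
The following statement is the sharper bound of
\citet[Appendix~A.5]{zhang2026}.

\begin{proposition}[Sharper parameter dependence]
\label{prop:sharp}
Let $\rho=\min\{1,(L+1)(1-\gamma)\}$.
Theorem~\ref{thm:main} remains true with the right side of~\eqref{eq:main}
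multiplied by $\rho\,(\log(e/\rho))^{1/4}$.
\end{proposition}

\paragraph{Proof sketch.}
The implicit reference has local gap at most $\frac32K\tau$ and stays above
the exploration floor.
Its divergence from the played pair, divided by $(K\theta)^2$, has an
exponential moment that grows at most linearly in the number of visits.
The played pair therefore has local gap $\tO(K\tau)$.
Inserting this moment bound into the recursion for $z-\T w$ gives the same
accuracy for the TD average.

A deterministic induction then keeps the Bellman residual at $\tO(K\tau)$.
Hence the duality gap is $\tO(K\tau/(1-\gamma)^2)$, and each cover lowers
$\log\tau$ by at least $\beta/\tO(K\Gamma)$.
Integrating $1/\beta$ against $d\tau/\tau$ counts the covers, and each cover
lasts $\tO(L+1)$ rounds.
Appendix~\ref{app:main} proves the theorem and Appendix~\ref{app:sharp}
proves the proposition.

\section{Related Work}
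\label{sec:related}

\paragraph{Last-iterate convergence with bandit feedback.}
\citet{wei2021} gave last-iterate guarantees for decentralized learning in
Markov games, and \citet{cai2023} treated the feedback model used here.
In matrix games, \citet{fiegel2026harder} proved a lower bound with exponent
$1/4$ for uncoupled learners, and \citet{fiegel2026optimal} attained that
exponent.
Our passage from a small residual to a small local gap is essentially
Lemma~6.4 of the latter paper.
It is a form of the usual gap bound near a central path \citep{wright1997}.

The closest work is \citet{zhang2026}, and we owe it more than the algorithm
and the statement.
We keep its overall plan, its idea of a reference driven by exact payoffs,
its normalization of the divergence, and its observation that the motion of
the reference cancels to first order in the tracking inequality.
Lemmas~\ref{lem:slow}--\ref{lem:covers} below reprove elementary facts from
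that paper, the last of which goes back to \citet{cai2023}.
Lemma~\ref{lem:residual} shortens its argument for the Bellman residual.
Zhang also proves that ARTD is rational against convergent opponents; we do
not treat that separate result.

\paragraph{Proximal steps and drift bounds.}
Our reference is a proximal point iteration \citep{rockafellar1976} with a
Bregman divergence \citep{eckstein1993}.
In Hilbert space it is classical that the residuals of this iteration do not
increase, as one sees by applying monotonicity to consecutive iterates
\citep{brezis1978}.
Lemma~\ref{lem:reference} adapts that argument to the log barrier and a
changing game.
Viewing explicit methods for games as perturbed proximal steps is also an
established technique \citep{mokhtari2020}.
Bounding exponential moments through a negative drift goes back to
\citet{hajek1982}.
See \citet{chen2023} for its use in stochastic approximation;
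\citet{fiegel2026optimal} and \citet{zhang2026} use it as well.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the $\tO(t^{-1/4})$ last-iterate guarantee of ARTD with no
loss in any parameter.
The savings come mainly from two choices of comparator.
An implicit reference turns the stability of the local games into an exact
identity.
Using the Bellman target as the comparator for the TD average removes the
need to study how the played policies move.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.
The proofs have not been checked by a proof assistant.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

After three elementary lemmas, we analyze learning at one state, bound the
Bellman residual, and count the covers.
We write $w^{(t)},\tau^{(t)}$ for the values in force in round $t$, and use
two derived parameters:
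\begin{equation}
\label{eq:derived}
\sigma=K\theta\ge\varepsilon,\qquad
v=\frac{\alpha\theta}{1+\alpha\theta}\le c^2\theta^2\varepsilon^2\le c\kappa .
\end{equation}
Besides the minimax theorem, Brouwer's fixed point theorem, and optional
stopping, we use two textbook facts.
Hoeffding's lemma says that a centered variable $X$ confined to an interval
of length $l$ has $\E e^{\lambda X}\le e^{\lambda^2l^2/8}$.
In a finite discounted Markov decision process, the optimal value solves the
Bellman equation and is attained by a deterministic stationary policy
\citep[Chapter~6]{puterman1994}.

\subsection{Pathwise bounds and cover lengths}

Each update moves $z(s)$ toward $Y_t$, or $w(s)$ toward $z(s)$, without
overshooting.
By induction $z,w\in[0,1]^{\mathcal S}$, and so $q\le513$.
The sample $Y_t$, the entries of $M_s(w)$, and the coordinates of $w$ all
lie in
\begin{equation}
\label{eq:range}
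[\gamma\min w,\;1-\gamma+\gamma\max w],
\quad\text{an interval of length less than }q .
\end{equation}

\begin{lemma}[Slow variation]
\label{lem:slow}
If a superscript $-$ marks the parameters of the preceding cover, then
\begin{equation}
\label{eq:slow}
\|w-w^-\|_\infty\le2cv\tau,\qquad
0\le\sqrt K(\tau^--\tau)\le cv\tau,\qquad
\theta/2\le\theta^-\le(1+8cv)\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\beta^-\le c^3$.
The updates give $\|w-w^-\|_\infty\le b\tau^-$ and
$0\le\tau^--\tau\le b\tau^-/(2\Gamma)$, so $|q-q^-|\le3bq^-$.
Hence $\tau^-/\tau$, $\theta^-/\theta$, and $\varepsilon^-/\varepsilon$ lie
in $[1-4b,1+4b]$.
Since $\beta=c^3\theta^2\varepsilon^2=c(1+\alpha\theta)v$, we get
$b\tau^-\le(1+4b)^5\beta\tau\le2cv\tau$, and in particular $b\le2cv$.
Substituting these two bounds gives~\eqref{eq:slow}.
\end{proof}

\begin{lemma}[From local gaps to the duality gap]
\label{lem:certificate}
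For stationary $x,y$, let
$\eta=\max_sG_s((x_s,y_s);w)+\|\T w-w\|_\infty$.
Then $\Gap(x,y)\le2\eta/(1-\gamma)^2$.
\end{lemma}

\begin{proof}
Let $\bar r,\bar P$ be the reward vector and transition matrix of a pair
$(x',y)$.
The inequalities $(x'_s)^\top M_s(w)y_s\le w(s)+\eta$ say that
$(1-\gamma)\bar r\le(I-\gamma\bar P)w+\eta\one$.
Applying the nonnegative matrix $(I-\gamma\bar P)^{-1}$ gives
$(1-\gamma)V^{x',y}\le w+\eta\one/(1-\gamma)$.
Symmetrically, $(1-\gamma)V^{x,y'}\ge w-\eta\one/(1-\gamma)$.
\end{proof}

\begin{lemma}[Cover lengths]
\label{lem:covers}
Almost surely every cover ends.
With probability at least $1-\delta/4$, for every $t$, a cover that starts
in round $t$ has at most $6(L+1)\Lambda_t$ rounds.
\end{lemma}

\begin{proof}
Fix $s'$.
Consider the decision process with actions $(a,b)$ that pays $1$ per round
until $s'$ is reached, with discount $\lambda<1$.
Its optimal value $H_\lambda$ is attained by a deterministic stationary
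pair, so $0\le H_\lambda\le L$.
As $\lambda\uparrow1$, it increases to a limit $H\le L$, and the Bellman
equation gives
\[
H(s)\ge1+\sum_{s''}P(s''\mid s,a,b)H(s'')
\qquad\text{for all }s\ne s'\text{ and all }a,b .
\]
Thus $H(s_{t+j})+j$, stopped on reaching $s'$, is a supermartingale in $j$
under any play.
Given $\mathcal F_t$, the expected wait for $s'$ is therefore at most $L$.
By Markov's inequality, a stretch of $\lfloor3L\rfloor+1$ rounds misses $s'$
with conditional probability at most $1/3$.
So $\lceil\Lambda_t\rceil$ consecutive stretches starting in round $t$ all
miss it with probability at most $e^{-\Lambda_t}$.
Sum over $s'$ and $t$.
\end{proof}

\subsection{An implicit reference policy}

In this subsection and the next, fix a state $s$ and number its visits
$n=1,2,\dots$.
A parameter with subscript $n$, such as $w_n$ or $\tau_n$, is the one in
force during visit $n$.
Let $p_n\in\mathcal P$ and $z_n$ be the policy pair and the TD average at
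$s$ \emph{after} that visit.
Index $0$ denotes initial values.
Consecutive indices belong to the same cover or to adjacent covers,
so~\eqref{eq:slow} holds between indices $n-1$ and $n$.

Let $N_n=M_s(w_n)-w_n(s)\one\one^\top$, and define the skew-symmetric
operator $J_n(x,y)=(-N_ny,N_n^\top x)$ on $\mathbb R^K$.
Then
\[
G_s(p;w_n)=\max_{p'\in\mathcal P}\langle J_np,p-p'\rangle .
\]
A vector in $\mathbb R^K$ has one block for each player.
We write $F\equiv F'$ if $F-F'$ is constant on each block.
In that case $F$ and $F'$ have the same inner product with any difference of
points of $\mathcal P$.

Let $u_0=p_0$ be uniform.
For $n\ge1$, let $u_n$ be the fixed point of the map
\[
p\longmapsto\arg\min_{u\in\mathcal P}
\bigl\{v_n\langle J_np,u\rangle/\tau_n+v_n\Psi(u)+D(u,u_{n-1})\bigr\}.
\]
This map is continuous on $\mathcal P$ and has positive values.
Brouwer's theorem gives a fixed point, that is, a positive $u\in\mathcal P$
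with
\[
v_nJ_nu/\tau_n\equiv(1+v_n)/u-1/u_{n-1}.
\]
If $u,u'$ are two solutions, subtracting their equations and pairing with
$u-u'$ gives $\sum_i(u_i-u_i')^2/(u_iu_i')=0$.
So $u_n$ is unique, hence continuous in the data, and it is determined
before the actions of visit $n$.

Define the relative step $\omega_n$ by $u_n=u_{n-1}(\one+v_n\omega_n)$.
Since $1/u_{n-1}=(\one+v_n\omega_n)/u_n$, the fixed point equation becomes
\begin{equation}
\label{eq:central}
J_nu_n\equiv\tau_n\,\frac{\one-\omega_n}{u_n}.
\end{equation}
As $1/u_0\equiv0$, this also holds for $n=0$ if we set
$\omega_0=-u_0\,(J_0u_0)/\tau_0$.

\begin{lemma}[Reference step, accuracy, and feasibility]
\label{lem:reference}
For every $n\ge0$,
\[
\|\omega_n\|_2\le\tfrac12,\qquad
G_s(u_n;w_n)\le\tfrac32K\tau_n,\qquad
\min_iu_{n,i}\ge h_n .
\]
\end{lemma}

\begin{proof}
Points of $\mathcal P$ have Euclidean norm at most $\sqrt2$, and the entries
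of $N_0$ are at most $\tau_0/1024$ in absolute value.
So $\|\omega_0\|_2\le1/2$.
For the induction step, drop the index $n$ and mark index $n-1$ by a
superscript $-$.

Pair~\eqref{eq:central} at both indices with $u^-\omega=(u-u^-)/v$ and
subtract.
Skew-symmetry gives $\langle Ju,u^-\omega\rangle=\langle Ju^-,u^-\omega\rangle$,
so
\[
\bigl\langle(J-J^-)u^-,u^-\omega\bigr\rangle
=\tau\sum_i\omega_i\frac{1-\omega_i}{1+v\omega_i}
-\tau^-\langle\one-\omega^-,\omega\rangle .
\]
Because $\frac{1-\omega_i}{1+v\omega_i}=1-\frac{(1+v)\omega_i}{1+v\omega_i}$,
this rearranges to
\begin{equation}
\label{eq:key}
\tau(1+v)\sum_i\frac{\omega_i^2}{1+v\omega_i}
=\bigl\langle\tau^-\omega^--(\tau^--\tau)\one-u^-\,((J-J^-)u^-),\;
\omega\bigr\rangle .
\end{equation}
On the left, $0<1+v\omega_i\le1+v\|\omega\|_2$.
On the right, $\|\omega^-\|_2\le1/2$, and the entries of $N-N^-$ are at most
$2\|w-w^-\|_\infty\le4cv\tau$ in absolute value.
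Cauchy--Schwarz and~\eqref{eq:slow} give
\[
\frac{(1+v)\|\omega\|_2}{1+v\|\omega\|_2}
\le\frac{1+cv}2+cv+4\sqrt2\,cv\le\frac12+8cv .
\]
The left side increases with $\|\omega\|_2$.
At $\|\omega\|_2=1/2$ it equals $\frac{1+v}{2+v}\ge\frac12+\frac v6$, which
exceeds the right side.
Hence $\|\omega\|_2\le1/2$.

For the other two claims, let $F=Ju$ and consider a block of size $d$.
By~\eqref{eq:central}, $F_i=\lambda+\tau(1-\omega_i)/u_i$ on this block for
some $\lambda$.
The block average $\bar F=\sum_iu_iF_i$ is thus at most
$\lambda+\frac32d\tau$, and
\[
0<\frac{\tau}{2u_i}\le F_i-\lambda\le F_i-\bar F+\tfrac32d\tau .
\]
It follows that $\bar F-\min_iF_i\le\frac32d\tau$, and adding the two blocks
bounds the gap.
Also $F_i-\bar F\le q$ by~\eqref{eq:range}, so
$1/u_i\le2/\theta+3K\le5K/\varepsilon\le1/h$.
\end{proof}

\subsection{Exponential moments for policies and targets}

The function $f(a)=a-1-\log a\ge0$ satisfies, for $a,b>0$ and
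$|\lambda|\le1/2$,
\begin{equation}
\label{eq:scalar}
f(ab)=f(a)+f(b)+(a-1)(b-1),\qquad f(1+\lambda)\le\lambda^2 .
\end{equation}
Taking $b=1-\lambda$ and using $f(ab)\ge0$ gives
\begin{equation}
\label{eq:young}
\lambda(a-1)\le f(a)+\lambda^2\qquad(|\lambda|\le1/2).
\end{equation}
Let $\E_n$ denote expectation given the history just before the actions of
visit $n$.
We measure the policy error and the target error by
\[
X_n=\frac{D(u_n,p_n)}{\sigma_n^2},\qquad
Z_n=\frac{z_n-(\T w_n)(s)}{K\tau_n}.
\]
Both denominators are known before visit $n$.

\begin{lemma}[Policy tracking]
\label{lem:policy}
For every $n\ge0$, $\E e^{X_n}\le e(n+1)$.
\end{lemma}

\begin{proof}
Fix $n\ge1$.
Write $p=p_{n-1}$, $p^+=p_n$, $u^-=u_{n-1}$, and drop the index $n$
elsewhere.
Stack the two players' estimates into $\widehat g\in\mathbb R^K$, so that
$\E_n\widehat g=Jp/q$.
Put
\[
\xi=v\Bigl(\frac{\widehat g}\theta-\frac1p\Bigr),\qquad
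\zeta=\frac v\theta\langle\widehat g,u-p\rangle,\qquad
U=\sum_i\Bigl(\frac{u_i}{p_i}+\frac{p_i}{u_i}-2\Bigr)
=\sum_i\frac{(u_i-p_i)^2}{u_ip_i}.
\]
Note that $U=D(u,p)+D(p,u)$.
By~\eqref{eq:derived}, both $v/\theta^2$ and $Kv$ are at most $c^2\sigma^2$.

\paragraph{The played step.}
By~\eqref{eq:range}, the vector $p\,\widehat g$ has at most two nonzero
entries, each in $[-1,1]$.
Hence $\|p\,\xi\|_\infty\le2v/\theta\le1/2$ and
$\|p\,\xi\|_2^2\le4v^2/\theta^2+2Kv^2\le6c^2v\sigma^2$.
The point $u$ is feasible for the policy update by
Lemma~\ref{lem:reference}.
The optimality condition of that update, divided by $1+\alpha\theta$, is
therefore $\langle\xi+1/p-1/p^+,u-p^+\rangle\ge0$.
By the three point identity, this says
\begin{align}
D(u,p^+)&\le D(u,p)+\langle\xi,u-p\rangle
+\langle\xi,p-p^+\rangle-D(p^+,p)\notag\\
&\le D(u,p)+\langle\xi,u-p\rangle+6c^2v\sigma^2 .
\label{eq:mirror}
\end{align}
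The second line uses~\eqref{eq:young} with $\lambda=-p_i\xi_i$ and
$a=p_i^+/p_i$.

\paragraph{The reference step.}
Skew-symmetry gives $\langle Jp,u-p\rangle=\langle Ju,u-p\rangle$.
By~\eqref{eq:central},
\[
\E_n\langle\xi,u-p\rangle
=v\Bigl\langle\frac{\one-\omega}u-\frac1p,\;u-p\Bigr\rangle
=-vU+v\Bigl\langle\omega,\frac pu-\one\Bigr\rangle .
\]
Since $\frac{v\omega_i}{1+v\omega_i}\le v\omega_i$ and
$f(1+v\omega_i)\le v^2\omega_i^2$, we also have
\[
D(u,p)-D(u^-,p)
=\sum_i\Bigl(\frac{v\omega_i}{1+v\omega_i}\frac{u_i}{p_i}
-\log(1+v\omega_i)\Bigr)
\le v\Bigl\langle\omega,\frac up-\one\Bigr\rangle+v^2 .
\]
The two terms containing $\omega$ add up to
$v\langle\omega,u/p+p/u-2\one\rangle\le vU/2$.
So~\eqref{eq:mirror} becomes
\begin{equation}
\label{eq:drift}
D(u,p^+)\le D(u^-,p)-\tfrac12vU+7c^2v\sigma^2+\zeta-\E_n\zeta .
\end{equation}
To compare $U$ with $D(u^-,p)$, note that~\eqref{eq:scalar}
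and~\eqref{eq:young} give $f(ab)\le2f(a)+2(b-1)^2$ when $|b-1|\le1/2$.
Take $a=u_i/p_i$ and $b=u_i^-/u_i$, for which $|b-1|\le2v|\omega_i|$.
Summing over $i$ yields
\begin{equation}
\label{eq:compare}
D(u^-,p)\le2U+2v^2 .
\end{equation}

\paragraph{The noise.}
We have $p_i\ge h_{n-1}\ge h/2$ by~\eqref{eq:slow}.
Each player contributes one term to $\zeta$, of absolute value at most
$(v/\theta)|u_i-p_i|/p_i$, where $i$ is its sampled action.
Hence
\[
|\zeta|\le\frac{4\alpha}h=4c\sigma\varepsilon\le\sigma^2,\qquad
\E_n\zeta^2\le\frac{2v^2}{\theta^2}\sum_i\frac{(u_i-p_i)^2}{p_i}
\le2c^2v\sigma^2U .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\log\E_ne^{(\zeta-\E_n\zeta)/\sigma^2}
\le\frac{\E_n\zeta^2}{\sigma^4}\le\frac{vU}{4\sigma^2}.
\]
Combining this with~\eqref{eq:drift}, \eqref{eq:compare}, and
$\sigma_{n-1}\le(1+8cv)\sigma$ gives
\[
\log\E_ne^{X_n}
\le\Bigl(1-\frac v8\Bigr)\frac{D(u^-,p)}{\sigma^2}+8c^2v
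\le\Bigl(1-\frac v{16}\Bigr)X_{n-1}+\frac v{16}
\le\max\{X_{n-1},1\}.
\]
Thus $\E e^{X_n}\le\E e^{X_{n-1}}+e$, and $X_0=0$.
\end{proof}

We now convert divergence into local gap.
For positive $u,p\in\mathcal P$, let $l=\|u-p\|_1\le4$.
Summing~\eqref{eq:young} with $a=u_i/p_i$ and
$\lambda=\frac l8p_i\operatorname{sign}(u_i-p_i)$ gives
$l^2/8\le D(u,p)+l^2/32$, so $l\le4\sqrt{D(u,p)}$.
By~\eqref{eq:range}, $G_s(\cdot\,;w_n)$ is $q_n$-Lipschitz in $\ell_1$.
As $q_n\sigma_n=K\tau_n$, Lemma~\ref{lem:reference} gives
$G_s(p_n;w_n)\le K\tau_n(\frac32+4\sqrt{X_n})$.
The gap is also $2$-Lipschitz in $w$, so~\eqref{eq:slow} implies
\begin{equation}
\label{eq:local-gap}
G_s(p_n;w_j)\le K\tau_j\bigl(2+5\sqrt{X_n}\bigr)
\qquad\text{for }j\in\{n,n+1\}.
\end{equation}

\begin{lemma}[Target tracking]
\label{lem:target}
For every $n\ge0$ and $|\lambda|\ge1$,
$\E e^{\lambda Z_n}\le(n+1)^2e^{33\lambda^2}$.
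\end{lemma}

\begin{proof}
Let $m_n=(\T w_n)(s)$, let $Y$ be the sample at visit $n\ge1$, and let
$\mu=\E_nY$.
Drop the index $n$ from the parameters, and define $\bar\kappa$ by
$1-\bar\kappa=(1-\kappa)\tau_{n-1}/\tau$.
By~\eqref{eq:derived} and~\eqref{eq:slow},
$\kappa/2\le\bar\kappa\le\kappa$ and $|m_n-m_{n-1}|\le\kappa\tau$.
The update of $z$ reads
\[
Z_n=(1-\bar\kappa)Z_{n-1}
+\frac{(1-\kappa)(m_{n-1}-m_n)+\kappa(\mu-m_n)}{K\tau}
+\frac{\kappa(Y-\mu)}{K\tau}.
\]
Here $\mu$ is the payoff of $p_{n-1}$ in the game $M_s(w_n)$, so
$|\mu-m_n|\le G_s(p_{n-1};w_n)$.
The middle term is known before the visit, and by~\eqref{eq:local-gap} its
absolute value is at most $\bar\kappa(6+10\sqrt{X_{n-1}})$.
The last term is centered and lies in an interval of length $\kappa/\sigma$,
where $(\kappa/\sigma)^2\le c\kappa\le\bar\kappa$.
Hoeffding's lemma and $10|\lambda|\sqrt X\le X+25\lambda^2$ give
\[
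\log\E_ne^{\lambda Z_n}
\le(1-\bar\kappa)\lambda Z_{n-1}+\bar\kappa(X_{n-1}+32\lambda^2)
\le\max\{\lambda Z_{n-1},\;X_{n-1}+32\lambda^2\}.
\]
By Lemma~\ref{lem:policy},
$\E e^{\lambda Z_n}\le\E e^{\lambda Z_{n-1}}+ne^{33\lambda^2}$.
Sum this inequality and use $|Z_0|\le1$.
\end{proof}

\subsection{The Bellman residual and the temperature}

The next lemma is deterministic.

\begin{lemma}[Bellman residual]
\label{lem:residual}
Let $E\ge1$, and suppose that $\|z-\T w\|_\infty\le E\tau$ at the end of
each of the first $k$ covers, before $w$ and $\tau$ are updated.
Then $\|\T w-w\|_\infty\le3E\tau$ in each of the first $k+1$ covers, and
$\log(\tau/\tau^+)\ge\beta/(8\Gamma E)$ for each of the first $k$.
\end{lemma}

\begin{proof}
Let $R=\|\T w-w\|_\infty/\tau$, which is initially at most $1$.
Consider one update, and put $\bar R=\max\{R,2E\}$ and
$\chi=(\T w-w)(s)/\tau\le\bar R$.
Then
\[
\frac{(\T w-w^+)(s)}{\tau}\le\chi-\beta\clip(\chi-E,-1,1)\le\bar R-\beta,
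\]
because the middle expression is nondecreasing in $\chi$ and
$\bar R-E\ge1$.
The lower bound $-(\bar R-\beta)$ is symmetric.
Since $\|\T w^+-\T w\|_\infty\le\gamma\beta\tau$, we obtain
\[
R^+\tau^+\le\bigl(\bar R-(1-\gamma)\beta\bigr)\tau .
\]
If $R\le2E$, then $R^+\le2E\tau/\tau^+\le3E$.
If $R>2E$, then $\|z-w\|_\infty\ge R\tau/2$, so
$\tau^+\ge(1-(1-\gamma)\beta/R)\tau$ and $R^+\le R$.
By induction $R\le3E$.
Finally, $\|z-w\|_\infty\le4E\tau$ gives
$\log(\tau/\tau^+)\ge1-\tau^+/\tau\ge\beta/(8\Gamma E)$.
\end{proof}

\subsection{Counting covers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Markov's inequality to Lemma~\ref{lem:policy}, and to
Lemma~\ref{lem:target} with $\lambda=\pm\sqrt{\Lambda_n}$.
For each state and each $n\ge0$, the bounds
\begin{equation}
\label{eq:event}
X_n\le1+\Lambda_n,\qquad |Z_n|\le34\sqrt{\Lambda_n}
\end{equation}
fail with probability at most $3(n+1)^2e^{-\Lambda_n}$.
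These probabilities sum to at most $3\delta/4$.
So with probability at least $1-\delta$, \eqref{eq:event} holds for all
states and all $n$, and the cover lengths obey Lemma~\ref{lem:covers}.
We work on this event.

Fix a round $t$.
Let $k$ be the number of covers completed before it, and put
$\bar\tau=\tau^{(t)}$ and $E=34K\sqrt{\Lambda_t}$.
A state with $n\le t$ earlier visits has policy pair $p_n$ in round $t$, and
$(w^{(t)},\bar\tau)=(w_j,\tau_j)$ for some $j\in\{n,n+1\}$.
By~\eqref{eq:local-gap}, its local gap is at most $E\bar\tau$.
At the end of each of the first $k$ covers, the latest visit to every state
lies in that cover and has index at most $t$.
So~\eqref{eq:event} gives the hypothesis of Lemma~\ref{lem:residual}.
That lemma, Lemma~\ref{lem:certificate}, and the trivial bound yield
\begin{equation}
\label{eq:gap-tau}
\Gap(x_t,y_t)\le
\min\Bigl\{\frac1{1-\gamma},\;\frac{8E\bar\tau}{(1-\gamma)^2}\Bigr\}
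\le\frac{272\sqrt{\Lambda_t}}{(1-\gamma)^2}\min\{1,K\bar\tau\}.
\end{equation}

It remains to bound $\bar\tau$.
Let $\psi$ be a positive nonincreasing function with $1/\sigma\le\psi(\tau)$
in each of the first $k$ covers.
Since $1/\beta=c^{-3}K^2\max\{\sigma^{-2},\sigma^{-4}\}$,
Lemma~\ref{lem:residual} shows that each of these covers satisfies
\[
1\le\frac{8\Gamma E}\beta\log\frac{\tau}{\tau^+}
\le\frac{8K^2\Gamma E}{c^3}
\int_{\tau^+}^{\tau}\bigl(\psi(x)^2+\psi(x)^4\bigr)\frac{dx}x .
\]
Sum over the $k$ covers.
Lemma~\ref{lem:covers} gives $t+1\le6(k+1)(L+1)\Lambda_t$, so
\begin{equation}
\label{eq:count}
t+1\le CK^3\Gamma(L+1)\Lambda_t^{3/2}\max\{1,I_\psi\},\qquad
I_\psi=\int_{\bar\tau}^\infty\bigl(\psi(x)^2+\psi(x)^4\bigr)\frac{dx}x .
\end{equation}
As $q\le513$, we may take $\psi(x)=513/(Kx)$.
Then
\[
I_\psi=\tfrac12\psi(\bar\tau)^2+\tfrac14\psi(\bar\tau)^4
\le513^4\min\{1,K\bar\tau\}^{-4}.
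\]
Solving~\eqref{eq:count} for $\min\{1,K\bar\tau\}$ and substituting
into~\eqref{eq:gap-tau} proves~\eqref{eq:main}.
The event did not depend on $t$, so the bound holds for all rounds at once.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

We keep the event and the notation of the last proof, and choose a smaller
$\psi$ in~\eqref{eq:count}.

\begin{proof}
Consider one of the first $k$ covers.
Let $\bar r,\bar P$ be the reward vector and transition matrix of a
stationary pair that plays a saddle point of $M_s(w)$ at every state.
Then
\[
w-\bar Pw=(w-\T w)+(1-\gamma)(\bar r-\bar Pw),
\]
which has sup norm at most $3E\tau+1-\gamma$ by Lemma~\ref{lem:residual}.
For the chain $\bar P$ started at $s$, optional stopping gives
$w(s)-w(s')=\E\sum_{j<T_{s'}}(w-\bar Pw)(s_j)$.
Hence $\spn(w)\le L(3E\tau+1-\gamma)$, a variant of the span bound in
\citet[Lemma~4]{zhang2026}.
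With $\tau_*=(1-\gamma)/E$, it follows that
$q\le(L+1)(1-\gamma)(1+3\tau/\tau_*)$.
Together with $q\le513$, this gives
$q\le513\min\{1,\rho\max\{1,\tau/\tau_*\}\}$.

Since $1/\sigma=q/(K\tau)$, we may take $\psi(x)=W\phi(x/\tau_*)$, where
\[
W=\frac{513\rho}{K\tau_*}=\frac{513\cdot34\,\rho\sqrt{\Lambda_t}}{1-\gamma}\ge1,
\qquad
\phi(g)=\begin{cases}
1/g,&g\le1,\\
1,&1\le g\le1/\rho,\\
1/(\rho g),&g\ge1/\rho .
\end{cases}
\]
Put $g_*=\min\{1,\bar\tau/\tau_*\}$.
Integrating over the three ranges gives
\[
I_\psi\le W^4\Bigl(g_*^{-4}+2\log\frac1\rho+1\Bigr)
\le2W^4g_*^{-4}\log\frac e\rho .
\]
By~\eqref{eq:count},
\[
g_*\le CW\left(\frac{K^3\Gamma(L+1)\Lambda_t^{3/2}\log(e/\rho)}{t+1}\right)^{1/4}.
\]
The first inequality of~\eqref{eq:gap-tau} gives
$\Gap(x_t,y_t)\le8g_*/(1-\gamma)$, which completes the proof.
\end{proof}

\end{document}
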